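# How Many Confidence Levels Does It Take? Minimax Rates for Fixed Menus in the Perception-Tunnel Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the perception-tunnel model of Epstein et al. (2025), a language model answers each query from a random slice, of mass $\beta$, of its belief. Their estimator recovers the belief's $1-\alpha$ interval from $n$ answers at rate $n^{-1/2}$. We determine how far this can be improved when answers are exact and prompts use a fixed finite menu of confidence levels that includes $1-\alpha$. For every menu and all but finitely many $\beta$, the minimax error with $\beta$ known has order $\sqrt{R_n}/n$, where $R_n$ is an explicit effective resistance. Among menus whose levels are at least $1-\alpha$, and for almost every $\beta<1/(2-\alpha)$, the best rates with one, two and three levels are $n^{-1/2}$, $\sqrt{\log n}/n$ and $1/n$. For almost every $\beta>1/(2-\alpha)$, each improvement takes exactly one more level. These three rates are attained without knowing $\beta$. A Mermin–Wagner argument shows that the logarithm is necessary, even for beliefs with density between $1/2$ and $3/2$.

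## 1 Introduction

Large language models (LLMs) give confidence intervals that are too narrow. Epstein et al. (2025) measure this on their FermiEval benchmark and explain it by a *perception tunnel*: each query sees only part of the model's belief $F$. Under this hypothesis, they show that a quantile of the reported lower bounds recovers the true lower quantile at rate $n^{-1/2}$.

That estimator ignores which lower bound came with which upper bound. Yet every reported interval at a given level has the same $F$-mass, so it can serve as a ruler. Prompting at several levels gives rulers of several lengths. We ask how much a given set of rulers reveals, and how many are needed.

The answer comes from an electrical network whose dimension depends on the arithmetic of the levels. Its resistance grows linearly in dimension one, grows at least logarithmically in dimension two, and can stay bounded in dimension three, apart from a null set of $\beta$.

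**Contributions.** (1) Matching minimax bounds for every fixed finite menu, for known $\beta$ outside a finite set; (2) a $\sqrt{\log n}/n$ lower bound for every two-level menu at almost every $\beta$; (3) a least-squares estimator that uses only the order of the reported endpoints; (4) the exact number of levels, none below the target level, needed for each of the three rates at almost every $\beta$.

## 2 Method

### 2.1 Querying with a Menu

**Base intervals.** Let $F$ be a continuous distribution function whose support is an interval, and let $\beta\in(0,1)$. A *menu* is a list of distinct numbers $\alpha_1,\dots,\alpha_k\in(0,1)$. A query at level $j$ asks for a $1-\alpha_j$ interval. As in Epstein et al., it draws a fresh $I\sim\mathrm{Unif}[0,1-\beta]$ and returns
$$L=F^{-1}\big(I+\beta\alpha_j/2\big),\qquad U=F^{-1}\big(I+\beta(1-\alpha_j/2)\big).$$
We observe $n$ answers at each level. The target is $F^{-1}(p)$ with $p=\alpha_1/2$. The upper quantile is handled by reflection.

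**Rescaling.** Put $\lambda=\beta/(1-\beta)$ and $G=F/(1-\beta)$. Then
$$G(L)=S+a_j,\qquad G(U)=S+b_j,\qquad S\sim\mathrm{Unif}[0,1],$$
where $a_j=\lambda\alpha_j/2$ and $b_j=\lambda(1-\alpha_j/2)$. On this scale the target is at $t_*=a_1+p$.

The $2k$ intervals $[a_j,a_j+1]$ and $[b_j,b_j+1]$ are the *windows*. Each reported bound *belongs* to the window given by its level and side. Let $\Omega$ be the union of the windows and $A$ the set of their endpoints. We call $\beta$ *regular* if these $4k$ endpoints are distinct. For each menu, all but finitely many $\beta$ are regular.

### 2.2 Least-Squares Recovery

**Step 1: Skeleton.** Make $n$ queries per level and call the $2kn$ reported bounds the *skeleton*. A *gap* is a pair $e=(v,v')$ of consecutive skeleton points. Its unknown length is $g_e=G(v')-G(v)$. A gap is *visible* if it lies between the smallest and largest skeleton points belonging to some window. Assign each visible gap to one such window.

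**Step 2: Counting.** For each window, draw two fresh batches of queries, each of $\mathrm{Poisson}(n)$ size, and keep the bounds belonging to that window. For a gap $e$ assigned to the window, let $M_e$ and $M'_e$ count the points of the two batches in $e$. Given the skeleton, all these counts are independent, with law $\mathrm{Poisson}(ng_e)$.

**Step 3: Fitting.** Let $\mathcal V$ be the space of pairs $(h,\mu)$, with $h$ a function on the skeleton and $\mu\in\mathbb R$, such that
$$h_U-h_L=\mu(1-\alpha_j)\quad\text{for every level-}j\text{ skeleton answer }(L,U).$$
The truth $(G,\lambda)$ lies in $\mathcal V$. We use two kinds of measurement, each with a linear form $\ell$, an observation $Y$ and a weight $w$.

- For a visible gap $e=(v,v')$, set $\ell_e=h_{v'}-h_v$, $Y_e=M'_e/n$ and $w_e=1+M_e$.
- Write each $z\in A$ as $\lambda\kappa_z+Y_z$, where $\kappa_z$ is $\alpha_j/2$ or $1-\alpha_j/2$, and $Y_z\in\{0,1\}$. Let $v_z$ be the extreme skeleton point belonging to that window at that end. Set $\ell_z=h_{v_z}-\mu\kappa_z$ and $w_z=1$.

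Let $(\hat h,\hat\mu)$ minimize $\sum(Y-\ell)^2/w$ over $\mathcal V$. If $\beta$ is known, impose $\mu=\lambda$.

**Step 4: Thresholding.** Draw $n$ fresh level-1 lower bounds, the *test points*. For a test point $X$, let $v$ be the largest level-1 skeleton lower bound not exceeding $X$, or the smallest one if all exceed $X$. Label $X$ *low* if
$$\hat S(X):=\hat h_v-\hat\mu p\le p.$$
Output a test point $\hat q$ for which the rule "low iff $X\le\hat q$" disagrees with the fewest labels.

With probability $1-o(1)$ this uses at most $10n$ queries per level. To meet a budget of $n$, run it with $\lfloor n/10\rfloor$.

## 3 Literature Review

The closest work is Theorem 1 and Proposition 1 of Epstein et al. (2025), which give consistency and the $n^{-1/2}$ rate. We know of no other published rate for their model. Song, Wang and Kong (2026) also study the choice of confidence level, but for the worst-case regret of a point forecast formed from Bayesian experts' intervals.

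Effective resistance is known to govern estimation from noisy differences on a given graph. Barooah and Hespanha (2009) obtain linear, logarithmic and bounded variance in dimensions one, two and three. See also Abbe et al. (2018) and Hendrickx, Olshevsky and Saligrama (2019). We take the electrical viewpoint from this work. Here, however, the graph is built from a random order, its constraints are exact, and the lower bound must cover all estimators.

Our lower bound borrows two ideas from proofs of the Mermin–Wagner theorem. One is to compare two opposite deformations (Pfister 1981). The other is to move subcritical clusters rigidly (Ioffe, Shlosman and Velenik 2002). Richthammer (2007) and Miłoś and Peled (2015) developed such arguments for hard constraints.

## 4 Results

**Metrics.** The error of $\hat q$ is $\mathrm{err}=|F(\hat q)-p|$. Fix a menu and $\beta$.

An estimator *attains* the rate $r_n$ if
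$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_F\ \Pr(\mathrm{err}>xr_n)=0.$$

The rate $r_n$ is a *lower bound* if there is $c>0$ with the following property. For all large $n$ and every estimator, even one that knows $\beta$, some $F$ with density in $[1/2,3/2]$ on its support has $\Pr(\mathrm{err}\ge cr_n)\ge1/3$.

Lower bounds also cover procedures that choose $n$ queries adaptively from the menu, since $n$ answers per level suffice to simulate them.

**Theorem 1 (Number of Levels).** *Fix $\alpha\in(0,1)$ and put $\beta_c=1/(2-\alpha)$. Consider menus of $k$ levels with $\alpha_1=\alpha$ and all $\alpha_j\le\alpha$. Let $B$ be a compact subinterval of $(0,\beta_c)$ or of $(\beta_c,1)$. Put $d=k$ in the first case and $d=k-1$ in the second, and let*
$$r_n=\begin{cases}n^{-1/2},&d\le1,\\ \sqrt{\log n}\,/\,n,&d=2,\\ 1/n,&d\ge3.\end{cases}$$

*(a) For every such menu and almost every $\beta\in B$, the rate $r_n$ is a lower bound.*

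*(b) There are one such menu and one estimator, not using $\beta$, that attain $r_n$ for every $\beta\in B$. For $d\ge2$ one may take, with any sufficiently small rational $\varepsilon>0$,*
$$\alpha_j=\alpha-\varepsilon(1-\alpha)\,2^{(j-1)/d},\qquad j=2,\dots,k.$$

| Levels | $\beta<\beta_c$ | $\beta>\beta_c$ |
|---|---|---|
| 1 | $n^{-1/2}$ | $n^{-1/2}$ |
| 2 | $\sqrt{\log n}/n$ | $n^{-1/2}$ |
| 3 | $1/n$ | $\sqrt{\log n}/n$ |
| 4 or more | $1/n$ | $1/n$ |

*Table 1: Best rate over menus with levels at least $1-\alpha$, for almost every $\beta$.*

**Discussion.** Epstein et al. suggest reading $\beta$ from the plateau in observed coverage, which is about $0.65$. For a 90% target this exceeds $\beta_c=10/19$, so it lies in the range where the rate $1/n$ takes four levels.

Their experiments use four levels: 90%, 95%, 99% and 99.8%. These are rational, so by Section 5 they allow nothing better than $n^{-1/2}$ for almost every $\beta$. In contrast, the percentages
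$$90,\qquad 95,\qquad 90+5\sqrt[3]{2},\qquad 90+5\sqrt[3]{4}$$
give the rate $1/n$ for every regular $\beta\le0.88$.

## 5 Theory of Tunnel Resistance

Below, $\lesssim$ hides constants that depend only on the menu and $\beta$, and $n$ is large. Let $H^1(\Omega)$ consist of the functions that are absolutely continuous on each component of $\Omega$ and have square-integrable derivative. For $\psi\in H^1(\Omega)$, put $\nabla_j\psi(s)=\psi(s+b_j)-\psi(s+a_j)$ and
$$\mathcal E_n(\psi)=\frac1n\int_\Omega\psi'^2+n\sum_{j=1}^k\int_0^1(\nabla_j\psi)^2 .$$
This is the energy of a wire along $\Omega$, with links joining the two ends of every possible reported interval. The resistance from $t$ to the grounded endpoints is
$$R_n(t)=\sup_{\psi\ne0}\frac{\psi(t)^2}{\mathcal E_n(\psi)+\sum_{z\in A}\psi(z)^2},\qquad R_n=R_n(t_*).$$
For unknown $\beta$ we also use
$$\bar R_n=1+\sup\big\{(\psi(t)-\psi(t'))^2:\ t,t'\in[a_1,a_1+1],\ \mathcal E_n(\psi)\le1\big\}.$$
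Constant test functions and Cauchy–Schwarz give
$$1\lesssim R_n\lesssim n,\qquad R_n(a_1+s)\le2R_n+2n|s-p|\quad(0\le s\le1).\tag{1}$$
Changing $n$ by a bounded factor changes $R_n$ and $\bar R_n$ by bounded factors.

**Theorem 2 (Minimax Rate of a Menu).** *Fix any menu and any regular $\beta$.*

*(a) The rate $\sqrt{R_n}/n$ is a lower bound.*

*(b) With $\beta$ known, the estimator of Section 2.2 attains $\sqrt{R_n}/n$.*

*(c) If $\bar R_n=o(n)$, the version that does not use $\beta$ attains $\sqrt{\bar R_n}/n$.*

It remains to estimate the resistances. The *steps* of the menu are $\gamma_1=1-\alpha_1$ and $\gamma_j=|\alpha_1-\alpha_j|$ for $j\ge2$. The menu is *separated* if $\beta>1/(2-\max_j\alpha_j)$, which means that every lower window lies strictly left of every upper window. Its *rank* is the dimension of the rational span of the steps, with $\gamma_1$ omitted in the separated case. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

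**Proposition 1 (Growth of the Resistance).**

*(a) For every menu and almost every $\beta$, we have $R_n\gtrsim n$ if the rank is at most one, and $R_n\gtrsim\log n$ if the rank is two.*

*(b) Let $e_0,\dots,e_l$ be among the numbers $\lambda\gamma_j$, with $e_0+e_i\le1$ for $0\le i\le l$. Suppose that $\max_i\|me_i/e_0\|\gtrsim m^{-\tau}$ for all integers $m\ge1$. Then $\bar R_n\lesssim\log n$ if $\tau=1$, and $\bar R_n\lesssim1$ if $0<\tau<1$.*

Informally, one moves through the network by menu steps and by local moves of size $1/n$. Staying in a bounded interval removes one degree of freedom, so the rank plays the role of dimension. In a separated menu, each jump to an upper window must be followed by a jump back, so only differences of levels count.

Some exceptional $\beta$ must be allowed in part (a). For example, if $t_*\in A$, then $R_n\le1$ whatever the rank.

## 6 Conclusion

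For a fixed menu and a known regular tunnel width, the minimax error is determined up to constants by an effective resistance. For almost every width, the rate of Epstein et al. is optimal for rational menus, while three or four suitable levels reduce it to $1/n$.

These are asymptotic statements about the exact tunnel model. They do not cover rounded answers, such as the integer exponents requested in FermiEval. The beliefs in the logarithmic lower bound are rough at scale $1/n$, and we leave open whether a uniform smoothness assumption removes the logarithm.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Above $\beta_c$, every menu under consideration is separated. So in both cases the rank is at most $d$. Part (a) follows from Theorem 2(a), Proposition 1(a) and (1).

For (b) with $d\le1$, use the estimator of Epstein et al., the empirical $p$-quantile of the level-1 lower bounds. Its error is $1-\beta$ times that of a uniform sample quantile, so it attains $n^{-1/2}$.

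For $d\ge2$ we use Perron's theorem (Schmidt 1980, Chapter II): if $1,\omega_1,\dots,\omega_{d-1}$ is a rational basis of a real number field of degree $d$, then
$$\inf_{m\ge1}\ m^{1/(d-1)}\max_i\|m\omega_i\|>0.$$
Let $e_0,\dots,e_{d-1}$ be the numbers $\lambda\gamma_j$, with $e_0=\lambda\gamma_2$, omitting $\lambda\gamma_1$ above $\beta_c$. For the stated menu, the ratios $e_i/e_0$ form a basis of $\mathbb Q(2^{1/d})$. So we may take $\tau=1/(d-1)$.

On $B$, the number $\lambda\gamma_1$ is bounded away from $1$, and it is less than $1$ below $\beta_c$. The other steps are $O(\varepsilon)$. Hence, for small $\varepsilon$, every $\beta\in B$ is regular and $e_0+e_i\le1$. Proposition 1(b) and Theorem 2(c) now apply. ∎

### A.2 Proof of Theorem 2(a)

**Bounded resistance.** This case is the standard two-point bound for a uniform location family. Compare $\mathrm{Unif}[0,1]$ with $\mathrm{Unif}[h,1+h]$, where $h=(1-\beta)/(3kn)$. Each answer is a function of $I$ under the first belief, and the same function of $I+h$ under the second. The data laws are therefore within total variation $1/3$. The two events $\{\mathrm{err}<h/2\}$ are disjoint, so one fails with probability at least $1/3$ under its own belief. We may thus assume that $R_n$ exceeds a large constant.

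**Three random beliefs.** Choose $\psi$ with $\mathcal E_n(\psi)+\sum_A\psi(z)^2\le1$ and $\psi(t_*)\ge\sqrt{R_n}/2$. Extend it to $\mathbb R$ by linear ramps to zero, of length $1/n$, at the boundary points of $\Omega$. The ramp at $z$ adds $\psi(z)^2$ to $n^{-1}\int\psi'^2$. Hence
$$\int_{\mathbb R}\psi'^2\le n,\qquad|\psi(t)-\psi(t')|\le\sqrt{n|t-t'|}.\tag{2}$$

Let $N=160kn$ and $u_m=\varepsilon\psi(m/N)$, where $\varepsilon\le1/6$ is a small constant. For integers $|m|\le(3+\lambda)N$, let $\xi_m$ be independent with density proportional to $(\frac1{64}-x^2)^2$ on $(-\frac18,\frac18)$. For $\sigma\in\{-1,0,1\}$, let $G_\sigma$ interpolate linearly between the knot values
$$G_\sigma(m/N)=(m+\xi_m+\sigma u_m)/N.$$
By (2), its slopes lie in $[1/2,3/2]$.

Let $F_\sigma$ be $(1-\beta)G_\sigma$ truncated to $[0,1]$. After the answer axis is rescaled by $1-\beta$, which does not affect the problem, its density lies in $[1/2,3/2]$. Let $P_\sigma$ be the law of the data under $F_\sigma$, averaged over $\xi$. We will show that every event $E$ of the data satisfies
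$$\tfrac12\big(P_1(E)+P_{-1}(E)\big)\ge P_0(E)-\tfrac1{10}.\tag{3}$$

**A deformation that preserves the data.** Let $\pi(\xi,S)$ be the joint density of $\xi$ and the $kn$ uniform variables $S_i$. Generate the data from $(\xi,S)$ with $\sigma=0$.

For each query $i$, join the four knots that bound the cells containing $L_i$ and $U_i$. This partitions the knots into clusters, and the partition depends only on the data. Let $\bar u_m$ be the value of $u$ at the leftmost knot of the cluster of $m$. Write $\bar u(i)$ for its common value on the four knots of query $i$. With $\delta=\bar u-u$, define
$$\Phi_\sigma(\xi,S)=\big(\xi+\sigma\delta,\ (S_i+\sigma\bar u(i)/N)_i\big),\qquad\sigma=\pm1.$$
Let $G^{\rm new}$ be $G_\sigma$ built from $\xi+\sigma\delta$. On both cells of query $i$, it equals $G_0+\sigma\bar u(i)/N$.

Put $H(x)=(\frac18-x)^{-2}+(\frac18+x)^{-2}$ and $W=\sum_m\delta_m^2H(\xi_m)$. Let $\mathcal D$ be the set where $W<1$ and all $S_i\in[4/N,1-4/N]$. We claim that $\Phi_\sigma$ maps $\mathcal D$ into $\{\pi>0\}$.

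First, $W<1$ gives $|\xi_m|+|\delta_m|<1/8$ for every $m$. In particular, $G^{\rm new}$ is increasing. Next, $|G_0(x)-x|\le1/(8N)$, so a level-$j$ query has $L_i\ge a_j+3/N$. Take a knot $m/N\in[a_j+1/N,a_j+2/N]$. By (2) and $|\psi(a_j)|\le1$, we have $|u_m|\le1/3$. Therefore
$$G^{\rm new}(L_i)\ge G^{\rm new}(m/N)>a_j.$$
Symmetrically, $G^{\rm new}(L_i)<a_j+1$. So the new $S_i$, which equals $G^{\rm new}(L_i)-a_j$, lies in $(0,1)$. This proves the claim.

Thus, on $\mathcal D$, the point $\Phi_\sigma(\xi,S)$ produces under hypothesis $\sigma$ the same data as $(\xi,S)$ does under hypothesis $0$. The data determine the translation that was applied, so $\Phi_\sigma$ is injective on $\mathcal D$. It is a translation on each of finitely many pieces, so it preserves Lebesgue measure. Also, on $\mathcal D$,
$$\frac{\sqrt{(\pi\circ\Phi_1)(\pi\circ\Phi_{-1})}}{\pi}=\prod_m\Big(1-\frac{\delta_m^2}{(\frac18-\xi_m)^2}\Big)\Big(1-\frac{\delta_m^2}{(\frac18+\xi_m)^2}\Big)\ge1-W.$$
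A change of variables and the arithmetic–geometric mean inequality give
$$\tfrac12\big(P_1(E)+P_{-1}(E)\big)\ge\mathbb E_0\big[\mathbf 1_E\mathbf 1_{\mathcal D}(1-W)\big]\ge P_0(E)-\frac{8kn}N-\mathbb E_0W.$$
Since $8kn/N=1/20$, inequality (3) follows once $\mathbb E_0W\le1/20$.

**The cost of the deformation.** For a level-$j$ query $i$, let $B_i$ be the set of integers within distance $2$ of $N(S_i+a_j)$ or $N(S_i+b_j)$. It contains the indices of the query's four knots, has at most ten elements, and depends only on $S_i$. Let $o_i$ be the oscillation of $u$ on $B_i$.

With $V(t)=\int_{t-2/N}^{t+2/N}|\psi'|$, we have
$$o_i\le\varepsilon\big(|\nabla_j\psi(S_i)|+V(S_i+a_j)+V(S_i+b_j)\big).$$
By Cauchy–Schwarz and (2), each $V$ term has second moment at most $16n/N^2$. Hence $\sum_i\mathbb Eo_i^2\le6\varepsilon^2$.

Call a sequence of distinct queries $i_1,\dots,i_l$ a *chain* if consecutive sets $B_i$ meet. If $\delta_m\ne0$, some chain with $m\in B_{i_1}$ reaches the leftmost knot of the cluster of $m$. Thus
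$$\delta_m^2\le\sum_{\text{chains with }m\in B_{i_1}}l\,\big(o_{i_1}^2+\dots+o_{i_l}^2\big).$$
The right side is independent of $\xi$, and $\mathbb EH(\xi_0)<\infty$.

A fixed set of ten integers meets $B_i$ with probability at most $80/N$. Summed over all queries, this is at most $1/2$. Condition on the query at a given position of the chain and expose the others outward from it. This gives
$$\mathbb E_0W\le10\,\mathbb EH(\xi_0)\sum_{l\ge1}l^22^{1-l}\sum_i\mathbb Eo_i^2\lesssim\varepsilon^2.$$
A small $\varepsilon$ therefore gives (3).

**Separation of the targets.** Let $\Delta=\varepsilon\psi(t_*)/N$. It has order $\sqrt{R_n}/n$, and we may assume $\Delta\ge10/N$. By (2),
$$|G_\sigma(t_*)-t_*-\sigma\Delta|\le1/N.$$
Call the estimate *accurate* if $\mathrm{err}<(1-\beta)\Delta/10$. Since $\Delta\to0$, this means $|G_\sigma(\hat q)-t_*|<\Delta/10$.

Let $E=\{|\hat q-t_*|\le\Delta/5\}$. Under $\sigma=0$, accuracy implies $E$. Under $\sigma=\pm1$, the event $E$ rules out accuracy, because it gives
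$$|G_\sigma(\hat q)-t_*|\ge\Delta-\tfrac{\Delta}{10}-\tfrac{3\Delta}{10}.$$
If the failure probability were below $1/3$ for every belief, then $P_0(E)\ge2/3$ and $P_{\pm1}(E)\le1/3$. This contradicts (3). ∎

### A.3 Proof of Theorem 2(b,c)

The estimator uses only the order of the reported bounds, so the law of its error does not depend on $F$. We identify each point with its image under $G$. For a level-1 lower bound $v$, write $S_v=v-a_1$.

Fix $s\in[0,1]$. Let $v(s)$ be the skeleton point chosen in Step 4 for $X=a_1+s$, and write $\hat S_s=\hat S(X)$. Let $\mathcal V'$ be $\mathcal V$ if $\beta$ is unknown, and its subspace $\{\mu=0\}$ if $\beta$ is known. On $\mathcal V'$ define
$$T(h,\mu)=h_{v(s)}-\mu p,\qquad\rho_s(w)=\sup\Big\{T^2:\ \sum_e\ell_e^2/w_e\le1\Big\},$$
where $e$ runs over both kinds of measurement. Let $\bar w$ be the mean of $w$ given the skeleton, so that $\bar w_e=1+ng_e$ on gaps.

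**Lemma 1 (Noise).** *Put $\Xi=n^2\sum_{z\in A}(v_z-z)^2$. If $\rho_s(\bar w)<\infty$, then*
$$\mathbb E\big[(\hat S_s-S_{v(s)})^2\mid\text{skeleton}\big]\le(2+\Xi)\,\rho_s(\bar w)/n^2.$$

*Proof.* By duality, $\rho_s(w)$ is the minimum of $\sum w_e\theta_e^2$ over representations $T=\sum\theta_e\ell_e$ on $\mathcal V'$. In particular, it is concave in $w$. Let $\theta(w)$ be the minimizer. The normal equations give
$$\hat S_s-S_{v(s)}=\sum_e\theta_e(w)\big(Y_e-\ell_e(G,\lambda)\big).$$
Given the skeleton and $w$, the squared mean of this sum is at most $\rho_s(w)\Xi/n^2$. Its variance is $n^{-2}\sum_{\text{gaps}}ng_e\theta_e^2$.

We claim that $w_e|\theta_e(w)|$ is nondecreasing in $w_e$. This is clear if all representations have the same $\theta_e$. Otherwise, minimizing over the other coordinates leaves $w_e\theta_e^2+C(\theta_e-y)^2+C'$, where $C\ge0$, $y$ and $C'$ do not depend on $w_e$. Then $\theta_e=Cy/(C+w_e)$, which proves the claim.

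Now use the Poisson identity $\mathbb E[ng_e\,f(M_e)]=\mathbb E[M_e\,f(M_e-1)]$, conditionally on the skeleton. Since $w_e/M_e\le2$ when $M_e\ge1$, the claim gives
$$\mathbb E\big[ng_e\theta_e(w)^2\big]=\mathbb E\big[M_e\,\theta_e(w-\mathbf 1_e)^2;\ M_e\ge1\big]\le2\,\mathbb E\big[w_e\theta_e(w)^2\big].$$
Sum over the gaps, and use $\mathbb E\rho_s(w)\le\rho_s(\bar w)$. ∎

**From the skeleton to the wire.** Let $\mathcal G$ be the event that every gap with both ends in the same component of $\Omega$ is visible. By regularity, windows that meet overlap in an interval of positive length. The extreme points $v_z$ converge to $z$ in probability, so $\Pr(\mathcal G)\to1$.

Call $h$ *balanced* if $h_U=h_L$ for every skeleton answer. On $\mathcal G$, extend a balanced $h$ to $\psi_h\in H^1(\Omega)$, linear on visible gaps and constant beyond the extreme skeleton points of each component. Let $\nu(t)=n+1/g_e$ on a visible gap $e$, and $\nu=0$ elsewhere. With the convention $0/0=0$,
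$$Q(h):=\sum_{\text{visible }e=(v,v')}\frac{(h_{v'}-h_v)^2}{1+ng_e}=\int\frac{\psi_h'^2}{\nu}.$$

The values $S$ of the level-$j$ skeleton queries cut $[0,1]$ into intervals. Let $K_j(s)$ be the one containing $s$, and put
$$\nu_j(s)=\int_{K_j(s)+a_j}\nu+\int_{K_j(s)+b_j}\nu.$$
By Cauchy–Schwarz, for $s'\in K_j(s)$ and $c\in\{a_j,b_j\}$,
$$\big(\psi_h(s+c)-\psi_h(s'+c)\big)^2\le\nu_j(s)\,Q(h).\tag{4}$$

We need three moment bounds, uniform in $s$ and $t$:
$$\mathbb E\nu(t)\lesssim n,\qquad\mathbb E|K_j(s)|^2\lesssim n^{-2},\qquad\mathbb E\big[(1+n|K_j(s)|)\,\nu_j(s)\big]\lesssim1.\tag{5}$$

For the first, suppose that the gap containing $t$ has length at most $y\le1/n$. Then two different queries have a bound within $y$ of $t$, which has probability $\lesssim(ny)^2$. Integrating this tail shows that the reciprocal length has mean $\lesssim n$.

The second follows from $\Pr(n|K_j(s)|\ge i)\le2e^{-i/2}$. It also gives $\mathbb E\Xi\lesssim1$.

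For the third, the integral of $\nu$ over an interval $J$ is at most $n|J|+1$ plus the number of skeleton points in $J$. On the event $i\le n|K_j(s)|<i+1$, the points counted lie within $(i+1)/n$ of $s+a_j$ or $s+b_j$. The number of points in these fixed intervals has second moment $\lesssim(i+1)^2$. Apply Cauchy–Schwarz and sum over $i$.

**Lemma 2 (Transfer).** *Let $\chi\in\{0,1\}$. Let $\Lambda$ be a nonrandom linear form on $H^1(\Omega)$ with $\Lambda(\psi)^2\le R\,\big(\mathcal E_n(\psi)+\chi\sum_A\psi(z)^2\big)$. There is a function $Z\ge0$ of the skeleton, with $\mathbb EZ\lesssim R$, such that on $\mathcal G$ every balanced $h$ satisfies*
$$\Lambda(\psi_h)^2\le Z\Big(Q(h)+\chi\sum_{z\in A}h_{v_z}^2\Big).$$

*Proof.* The Riesz representation theorem gives nonrandom $f_0,f_j,f_z$ with
$$\Lambda(\psi)=\int_\Omega f_0\psi'+\sum_j\int_0^1f_j\nabla_j\psi+\chi\sum_zf_z\psi(z),$$
$$n\int f_0^2+\frac1n\sum_j\int f_j^2+\sum_zf_z^2\le R.$$
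Take $\psi=\psi_h$. The square of the first term is at most $Q(h)\int f_0^2\nu$.

Since $h$ is balanced, $\nabla_j\psi_h$ vanishes at an endpoint of each interval $K=K_j(s)$. So $(\nabla_j\psi_h(s))^2\le\nu_j(s)Q_K$, where $Q_K$ is the sum of the integrals of $\psi_h'^2/\nu$ over $K+a_j$ and $K+b_j$. As $\sum_KQ_K\le2Q(h)$, Cauchy–Schwarz gives
$$\Big(\int_0^1f_j\nabla_j\psi_h\Big)^2\le2Q(h)\int_0^1f_j(s)^2\,|K_j(s)|\,\nu_j(s)\,ds.$$

The square of the last term is at most $\chi R\sum_z\psi_h(z)^2$. For an endpoint $z$ of a level-$j$ window, (4) gives
$$\psi_h(z)^2\le2h_{v_z}^2+2\big(\nu_j(0)+\nu_j(1)\big)Q(h).$$
By (5), the resulting coefficients in all three terms have expectation $\lesssim R$. ∎

**Known width.** Here $\mathcal V'$ consists of balanced functions, and $\sum\ell_e^2/\bar w_e=Q(h)+\sum_zh_{v_z}^2$. Apply Lemma 2 with $\chi=1$ and $\Lambda(\psi)=\psi(a_1+s)$. Then use (4) to pass from $a_1+s$ to $v(s)$. By (1) and (5),
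$$\mathbb E\big[\rho_s(\bar w)\mathbf 1_{\mathcal G}\big]\lesssim R_n+n|s-p|.\tag{6}$$

**Unknown width.** Take $(h,\mu)\in\mathcal V$ with $\sum\ell_e^2/\bar w_e\le1$. Put $\eta=\mu/\lambda$ and $\tilde h=h-\eta G$. Then $\tilde h$ is balanced. Since the visible gaps have total length at most $2k$,
$$Q(\tilde h)\le2+4k\eta^2/n.\tag{7}$$
Write
$$T_s=h_{v(s)}-\mu p=\tilde h_{v(s)}+\eta S_{v(s)}.$$
Both $T_0$ and $T_1$ are endpoint measurements, so $T_0^2+T_1^2\le1$. Lemma 2 with $\chi=0$ and $\Lambda(\psi)=\psi(a_1+s)-\psi(a_1)$, together with (4), gives
$$(\tilde h_{v(s)}-\tilde h_{v(0)})^2\le Z_s\,Q(\tilde h),\qquad\mathbb EZ_s\lesssim\bar R_n.$$

Shrink $\mathcal G$ by also requiring $S_{v(1)}-S_{v(0)}\ge1/2$ and $Z_1\le n/(96k)$. Its probability still tends to one, because $\bar R_n=o(n)$. On $\mathcal G$, the expression for $T_1-T_0$ and (7) give
$$\eta^2/4\le3\big(1+Z_1Q(\tilde h)\big)\le3+6Z_1+\eta^2/8.$$
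Hence $\eta^2\lesssim1+Z_1$, and then $Q(\tilde h)\lesssim1$ by (7). Comparing $T_s$ with $T_0$ yields $T_s^2\lesssim1+Z_s+Z_1$. Therefore
$$\mathbb E\big[\rho_s(\bar w)\mathbf 1_{\mathcal G}\big]\lesssim\bar R_n.\tag{8}$$

**Thresholding.** Let $r$ be $\sqrt{R_n}/n$ in case (b) and $\sqrt{\bar R_n}/n$ in case (c). In both cases $r\gtrsim1/n$. Combine Lemma 1, Cauchy–Schwarz, (6) or (8), and $|S_{v(s)}-s|\le|K_1(s)|$. This gives
$$\mathbb E\big[|\hat S_s-s|\,\mathbf 1_{\mathcal G}\big]\lesssim r+\sqrt{|s-p|/n}.$$

A test point at $a_1+s$ is *mislabelled* if its label differs from the true rule "low iff $s\le p$". By Markov's inequality, this happens together with $\mathcal G$ with probability $\lesssim\sqrt{r/|s-p|}$. The test points are independent of the fit. So the expected number of mislabelled points within $2y$ of $t_*$, on $\mathcal G$, is $\lesssim n\sqrt{ry}$.

With probability $1-o(1)$ some test point lies below $t_*$. Then one candidate in Step 4 agrees with the true rule on all test points. By optimality of $\hat q$, at least half of the points on which its rule differs from the true rule are mislabelled.

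Suppose that $y<|\hat q-t_*|\le2y$, with $y\ge r$. The two rules then differ throughout an interval of length $y$ that is adjacent to $t_*$ and contained in the first window. So one of two events occurs:

- Such an interval holds fewer than $ny/2$ test points. By Chebyshev's inequality, this has probability $\lesssim1/(ny)$.
- At least $ny/4$ points within $2y$ of $t_*$ are mislabelled. On $\mathcal G$, this has probability $\lesssim\sqrt{r/y}$.

Summing over $y=2^ixr$, $i\ge0$, gives $\Pr(\mathrm{err}>xr)\lesssim x^{-1/2}+o(1)$ for $x\ge1$. ∎

### A.4 Proof of Proposition 1(a)

Treat the separated and nonseparated ranges of $\beta$ in turn. Let $\Gamma$ be the additive group generated by the $\lambda\gamma_j$, omitting $\lambda\gamma_1$ in the separated case.

Given a Lipschitz function $\varphi$ on $\mathbb R$, put $\psi(t)=\varphi(t-t_*)$. In the separated case, put $\psi(t)=\varphi(t-t_*-\lambda\gamma_1)$ on the upper windows instead. Then:

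- $\psi(t_*)=\varphi(0)$.
- Each $\nabla_j\psi$ has the form $\varphi(t+g)-\varphi(t)$, with $g\in\Gamma$ fixed and $t$ in a bounded interval.
- For $z\in A$ we have $\psi(z)=\varphi(z')$, where $z'=\lambda\kappa+Y_z-p$ and $\kappa$ does not depend on $\lambda$. Note that $|Y_z-p|\ge p$.

**Rank at most one.** The group $\Gamma$ is discrete. For all but countably many $\lambda$, it contains no $z'$. Take
$$\varphi(t)=\Big(1-\frac{\mathrm{dist}(t,\Gamma)}{\min_z\mathrm{dist}(z',\Gamma)}\Big)_+.$$
Then $\psi(t_*)=1$, $\psi$ vanishes on $A$, and every $\nabla_j\psi$ is zero. So $\mathcal E_n(\psi)\lesssim1/n$ and $R_n\gtrsim n$.

**Rank two.** Write $\Gamma=\{\lambda\,m\cdot\omega:m\in\mathbb Z^2\}$, with $\omega$ independent of $\lambda$. Restrict $\lambda$ to a bounded range. If $|z'-\lambda\,m\cdot\omega|\le p/2$ for some such $\lambda$, then the slope $\kappa-m\cdot\omega$ is bounded away from zero. So, for large $|m|$, the set of $\lambda$ with $|z'-\lambda\,m\cdot\omega|\le|m|^{-3}$ has measure $O(|m|^{-3})$. By Borel–Cantelli, almost every $\lambda$ satisfies
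$$|z'-\lambda\,m\cdot\omega|\gtrsim(1+|m|)^{-3}\quad\text{for all }m\in\mathbb Z^2,\ z\in A.\tag{9}$$

Define
$$\zeta(t)=\min_{m\in\mathbb Z^2}\big(|m|_1+n|t-\lambda\,m\cdot\omega|\big).$$
This function is $n$-Lipschitz and vanishes at $0$. It changes by $O(1)$ under translation by a fixed element of $\Gamma$. By (9), $\zeta(z')\gtrsim n^{1/4}$.

For a fixed bounded interval $J$ and $1\le y\le n$,
$$\big|\{t\in J:\zeta(t)\le y\}\big|\lesssim y^2/n.\tag{10}$$
Indeed, such a $t$ lies within $y/n$ of some $\lambda\,m\cdot\omega$ with $|m|_1\le y$. There are $O(y)$ choices of $m_1$. For each, only $O(1)$ choices of $m_2$ put this point within distance one of $J$.

Take the classical logarithmic test function
$$\varphi=\Big(1-\frac{\log(1+\zeta)}{\log(1+n^{1/5})}\Big)_+.$$
Again $\psi(t_*)=1$ and $\psi$ vanishes on $A$. Both $|\varphi'(t)|/n$ and $|\varphi(t+g)-\varphi(t)|$ are $\lesssim1/((1+\zeta(t))\log n)$, and both vanish where $\zeta>n$. Splitting into dyadic ranges of $\zeta$ and using (10), with $J$ large enough,
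$$\mathcal E_n(\psi)\lesssim\frac n{\log^2n}\int_{J\cap\{\zeta\le n\}}\frac{dt}{(1+\zeta(t))^2}\lesssim\frac1{\log n}.$$
Thus $R_n\gtrsim\log n$. ∎

### A.5 Proof of Proposition 1(b)

Let $\mathcal E_n(\psi)\le1$, and put $\varphi(s)=\psi(a_1+s)$ on $[0,1]$. Whenever both arguments of $\varphi$ lie in $[0,1]$,
$$\varphi(s+\lambda\gamma_1)-\varphi(s)=\nabla_1\psi(s),$$
$$\varphi(s+e)-\varphi(s)=\nabla_j\psi(s+e/2)-\nabla_1\psi(s+e)\quad\text{for }e=\lambda(\alpha_1-\alpha_j).$$
Consequently,
$$\int_0^1\varphi'^2\le n,\qquad\int_0^{1-e_i}\big(\varphi(s+e_i)-\varphi(s)\big)^2ds\lesssim\frac1n\quad(0\le i\le l).\tag{11}$$

**Periodization.** The tent $\chi(s)=(1-|s/e_0-1|)_+$ is supported in $[0,2e_0]\subseteq[0,1]$, and its translates by $e_0\mathbb Z$ sum to one. The function $\tilde\varphi(s)=\sum_m(\chi\varphi)(s+me_0)$ has period $e_0$. On $[0,1]$,
$$f(s):=\tilde\varphi(s)-\varphi(s)=\sum_m\chi(s+me_0)\big(\varphi(s+me_0)-\varphi(s)\big).$$
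Only boundedly many $m$ contribute. Telescoping and (11) give $\int f^2\lesssim1/n$ and $\int f'^2\lesssim n$. Hence
$$\sup f^2\le\int f^2+2\int|ff'|\lesssim1.$$
It therefore suffices to bound the oscillation of $\tilde\varphi$, which also satisfies (11) up to constants.

**Fourier bound.** Since $e_0+e_i\le1$, each integral in (11) covers a full period. Let $c_m$ be the Fourier coefficients of $\tilde\varphi$, and put
$$y_m=\max\big(|m|/n,\ \max_i\|me_i/e_0\|\big).$$
Parseval's identity gives $\sum_mny_m^2|c_m|^2\lesssim1$. By Cauchy–Schwarz,
$$(\operatorname{osc}\tilde\varphi)^2\lesssim\sum_{m\ge1}\frac1{ny_m^2}.$$

The terms with $m>n$ sum to at most one. The others have $1/n\le y_m\le1$. By the Diophantine hypothesis, the integers $m\ge0$ with $y_m\le y$ are spaced $\gtrsim y^{-1/\tau}$ apart. They include $0$ and lie in $[0,ny]$, so the number of positive ones is $\lesssim ny^{1+1/\tau}$. Summing over dyadic $y$ gives
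$$\bar R_n\lesssim1+\sum_{0\le i\le\log_2n}2^{-i(1/\tau-1)}.$$
This is $O(\log n)$ for $\tau=1$ and $O(1)$ for $\tau<1$. ∎
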